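# On the Cost of Replacing Attention Mass with Value Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed key–value (KV) cache can compensate for evicted tokens through its values or through per-slot attention biases. We ask whether the values can do the work of the biases. We study one head with Gaussian queries and keys of bounded diameter under the query covariance, and we let the $m$ retained values be replaced by arbitrary vectors.

Suppose the standard deviation of the evicted attention mass across queries is bounded below. Then, for some bounded values, the best edit has mean squared error at least $\exp(-C\sqrt m)$. If the retained keys are also separated by a fixed gap, the bound rises to $\exp(-C\sqrt{\log 2m})$. This decays more slowly than every power of $m$, whereas sampled tokens with biases achieve $O(1/m)$. Both bounds hold for every such key set in every dimension, and explicit caches attain both up to the constant $C$.

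Conversely, if the retained share of attention has coefficient of variation $\eta$, value edits achieve error $O(\eta^{1-\theta})$ for all bounded values and every $\theta\in(0,1)$, whatever the gap. For random caches with a scalar signal and high-dimensional key noise, we also find the constant in the exponent. It is set by the nearest uncancelled complex zero of the softmax normaliser, when one exists.

## 1 Introduction

Eviction removes terms from both the numerator and the normaliser of softmax attention. A value edit changes only the numerator, while an attention bias also changes the normaliser. Since the output is their ratio, a sufficiently flexible edit might cancel the normaliser's error and make the bias unnecessary.

*On the Limits of KV Cache Merging* (Anonymous, 2026) leaves this possibility open. It rules out nontrivial exact value-only recovery for keys in general position, without bounding the error. Its approximate analysis covers one evicted token routed to one slot, and its break-even condition on the key gap is a calibrated heuristic. The oracle that edits all retained values jointly is evaluated only by experiment. In that paper's fixed-key construction, biases alone recover 6–18% of eviction error and value mixtures alone at most 1.6%. We ask *whether unrestricted value edits can substitute for attention mass, and how many slots the substitution takes.*

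**Contributions.** All results assume Gaussian queries and bounded key diameter.

1. **A lower bound for the unrestricted oracle** (§4). If the evicted mass fluctuates by a constant amount, the error for worst-case values is at least $\exp(-C\sqrt m)$. For separated retained keys it is at least $\exp(-C\sqrt{\log 2m})$. The edited values may have any size.
2. **Matching constructions** (§5). Both rates are attained. In this sense a key gap reduces the worth of $m$ slots to that of about $\log m$.
3. **A converse** (§6). If the retained share has small relative fluctuation, value edits succeed for all bounded values, however far apart the keys are within the diameter bound.
4. **An exact rate for random caches** (§7). In a signal-plus-noise model with $n$ tokens, the error is either at most $n^{-1+o(1)}$ or equal to $\exp(-(2\tau+o(1))\sqrt{\log n/\log\log n})$, for an explicit $\tau$ that does not depend on the key gap.

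## 2 Related work

**Merging.** CaM edits values only (Zhang et al., 2024). Attention Matching fits biases to the attention mass and then fits values by least squares (Zweiger et al., 2026). It motivates the biases by competition with tokens appended later; Theorem 1 shows that they matter even when nothing is appended. Rai (2026) observes that a *query-dependent* estimate of the evicted tokens' output can absorb an error in their share. We determine what this absorption costs when the stored values are query-independent.

**Compression bounds.** Liberty et al. (2026) give nearly optimal attention coresets for bounded queries, and Haverbeck et al. (2026) give minimax rates for weighted caches. Their lower bounds use constructed caches, and they either count bits or restrict the stored values. Ours applies to every key set meeting its hypotheses, permits unbounded edits, and separates the two channels. The closest statements are Theorem 1 and Proposition 1 of Anonymous (2026), described above.

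**Mathematical tools.** Divisibility of Laplace transforms governs the exact comparison of exponential families (Ehm and Müller, 1983), and our obstruction is a quantitative relative of that fact. Studying a normaliser through its complex zeros goes back to Yang and Lee (1952). The link between strips of analyticity and Hermite decay is due to Hille (1940). Lemma 4(a) uses the interpolation method of Turán (1984), and Lemma 4(b) plays the role of a stability bound for Gaussian interpolation (Wendland, 2005). Theorem 3 uses the squared-kernel discrepancy of Gauthier and Suykens (2018). Separated sets with nearly equal moments in logarithmic dimension, as in Theorem 2, appear in Regev and Vijayaraghavan (2017).

**Outside our scope.** Our lower bounds do not cover operators that rewrite keys, such as GRKV (Peng et al., 2026) or the folding of biases into keys (Kanwat, 2026).

## 3 Setup

Queries are Gaussian with mean $\bar q$ and covariance $\Sigma_q$. We absorb the mean into weights $w_i=e^{\bar q\cdot k_i/\sqrt d}$ and replace each key by $\Sigma_q^{1/2}k_i/\sqrt d$. Then $q\sim\mathcal N(0,I_d)$ and the attention weights are $a_i(q)\propto w_ie^{q\cdot k_i}$. The distance $\|k_i-k_j\|$ is now the key gap of Anonymous (2026). The keys have diameter at most $D$, and a set of keys is *$\sigma$-separated* if all its pairwise gaps are at least $\sigma$.

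Put $\phi_k(q)=e^{q\cdot k-\|k\|^2/2}$, and let $\mu_i\propto w_ie^{\|k_i\|^2/2}$ sum to one. Dense attention is $o=N/Z$, where
$$Z=\sum_i\mu_i\phi_{k_i},\qquad N=\sum_i\mu_iv_i\phi_{k_i}.$$
A compressed cache has a retained set $A$ of size $m$, biases $b_j$ and new values $u_j$. Its output is $o_u=N_u/Z_A$, where
$$Z_A=\sum_{j\in A}e^{b_j}\mu_j\phi_{k_j},\qquad N_u=\sum_{j\in A}e^{b_j}\mu_ju_j\phi_{k_j}.$$
A common shift of the biases does not change the output, so we take $b_j\le0$. Following Anonymous (2026), *class A* has $b=0$ and *class B* allows biases.

The **retained share** is $s(q)=Z_A(q)/Z(q)$. In class A it equals $1-\rho(q)$, where $\rho$ is the evicted mass. For fixed $A$ and $b$, the oracle errors are
$$\mathcal E(v)=\min_u\mathbb E\|o_u(q)-o(q)\|^2,\qquad \mathcal E^\star=\sup\{\mathcal E(v):\|v_i\|\le1\text{ for all }i\}.$$
The oracle knows the query distribution, so it suffers no calibration error.

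## 4 The limits of value edits under a varying share

**Theorem 1 (Lower bound).** *Fix $D,\eta>0$. Suppose the keys have diameter at most $D$ and $\operatorname{sd}(s)\ge\eta$. Then there are scalar values with $|v_i|\le1$ for which:*

*(a) $\mathcal E(v)\ge\exp(-C\sqrt m)$, with $C=C(D,\eta)$;*

*(b) if the retained keys are $\sigma$-separated, $\mathcal E(v)\ge\exp(-C\sqrt{\log 2m})$, with $C=C(D,\eta,\sigma)$.*

*One may take $v_i=(\omega\cdot(k_i-k_1)/D)^r$ for a unit vector $\omega$ and an integer $1\le r\le r_0(D,\eta)$.*

No constant depends on the dimension, the context length or the weights. The proof (Appendix A) starts from
$$N_uZ-NZ_A=ZZ_A\,(o_u-o).\tag{1}$$
At a *complex* query where $Z$ vanishes, the left side equals $-NZ_A$, which no edit can change. A varying share forces $Z$ to have a zero that $Z_A$ does not cancel. A successful edit must therefore make (1) small on real queries while it stays large near that zero. This requires high Hermite degree, and $m$ separated keys supply an effective degree of only $O(\log m)$.

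The hypothesis has a simple sufficient condition in class A. Let $\bar k_A(q)$ and $\bar k_E(q)$ be the attention-weighted centroids of the retained and evicted keys. Differentiation and Gaussian integration by parts give
$$\nabla\rho=\rho(1-\rho)(\bar k_E-\bar k_A),\qquad \operatorname{sd}(\rho)\ge\|\mathbb E\nabla\rho\|.$$
A systematic gap between the two key centroids is therefore enough. So is one sink-like token, and in that case the values can be fixed before the selection.

**Corollary 1 (One sink).** *Suppose all keys are $\sigma$-separated and have diameter at most $D$. Suppose also that $\mathbb Ea_1\ge\delta>0$, and that some unit vector $\omega$ satisfies $\omega\cdot(k_1-k_i)\ge\delta$ for all $i\ne1$. Then there are values in the unit ball of $\mathbb R^{r_0}$, $r_0=r_0(D,\delta)$, such that every class-A cache with $\delta\le\mathbb E\rho\le1-\delta$ has error at least $\exp(-C\sqrt{\log 2m})$. For every $m'$, some class-B cache with at most $m'$ slots has error at most $C/m'$. Here $C=C(D,\sigma,\delta)$.*

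Thus $m^{o(1)}$ slots with biases match any such value-only merge with $m$ slots, even if its selector sees the values.

## 5 What the key gap costs

**Theorem 2 (Both rates are attained).** *Each of the following holds for infinitely many $m$, for some class-A cache that retains $m$ of $2m$ equally weighted tokens and has $\operatorname{sd}(\rho)\ge1/20$.*

*(a) The keys are scalars of diameter $3/2$, and $\mathcal E^\star\le\exp(-c\sqrt m)$.*

*(b) For any fixed $\sigma>0$, all keys are $\sigma$-separated, their diameter is at most $2+4\sigma$, and $\mathcal E^\star\le\exp(-c\sqrt{\log m})$.*

Part (a) approximates the required numerator by a polynomial and builds it from finely spaced keys. Part (b) replaces each scalar key by a coset of an error-correcting code. The cosets are well separated but have identical low-order moments, so they behave like the scalar keys at an exponential cost in slots.

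In (b), give the evicted tokens value 1 and the retained tokens value 0. Eviction then has error $\mathbb E\rho^2\ge1/400$, while the oracle's error tends to zero, however large $\sigma$ is. The gap slows unrestricted merging, but no threshold on the gap alone rules it out.

## 6 Value edits under a nearly constant share

Write $\mathrm{CV}(s)=\operatorname{sd}(s)/\mathbb Es$.

**Theorem 3 (Converse).** *If the keys have diameter at most $D$, then for every retained set, all biases and every $\theta\in(0,1)$,*
$$\mathcal E^\star\le C(D,\theta)\,\mathrm{CV}(s)^{1-\theta}.$$
*No exponent greater than 1 is possible.*

The share need not be close to one; it only has to be nearly the same for all queries. Biases that achieve this leave an error that the values can repair. Anonymous (2026) finds that a merged pair has a second-order mass residual and a first-order value residual. Theorem 3 extends that square-root relation, up to $\theta$, to the whole cache.

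Now take a sequence of caches with bounded diameter, a fixed gap, mean share bounded below and $m\to\infty$. By Theorems 1 and 3, polynomial decay of $\operatorname{sd}(s)$ gives polynomial decay of $\mathcal E^\star$, and polynomial decay of $\mathcal E^\star$ forces $\operatorname{sd}(s)\to0$.

## 7 An exact rate for random caches

Let $(x_i,v_i,I_i)$, $i\le n$, be independent draws from a fixed law. The signal $x_i$ is a bounded scalar, $\|v_i\|\le1$, and $I_i\in\{0,1\}$ indicates retention. We assume that the law of $x$ on $\{I=1\}$ dominates a positive multiple of Lebesgue measure on some interval.

The weights $w_i$ are equal, and $k_i=(x_i,\xi_i)$. The noise vectors $\xi_i$ are independent of one another and of the triples. They are uniform on a sphere of fixed radius $\sigma/\sqrt2>0$ in dimension at least $n^{\varepsilon_0}$, for a fixed $\varepsilon_0>0$. All gaps are then at least $\sigma-o(1)$ with high probability. Define
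$$\mathcal Z(z)=\mathbb Ee^{zx},\qquad \mathcal Z_A(z)=\mathbb E[Ie^{zx}],\qquad \mathcal N(z)=\mathbb E[ve^{zx}],\qquad h=\frac{\mathcal N\mathcal Z_A}{\mathcal Z}.$$

**Theorem 4 (Exact rate).** *In this model, as $n\to\infty$:*

*(a) If $h$ has a pole, let $\tau$ be the infimum of $|\operatorname{Im}z|$ over its poles. The class-A oracle satisfies*
$$\mathcal E(v)=\exp\Big(-(2\tau+o_P(1))\sqrt{\log n/\log\log n}\Big).$$

*(b) If $h$ is entire, the class-A oracle satisfies $\mathcal E(v)\le n^{-1+o_P(1)}$.*

*(c) If $\mathbb P(I=1\mid x,v)$ is bounded below, the same retained tokens, with suitable biases and unedited values, have error $O_P(1/n)$.*

For example, let $x$ be uniform on $[-1,1]$, let $v=x$, and retain tokens with probability proportional to $e^{\lambda x}$. Then $\mathcal Z(z)=\sinh z/z$, $\mathcal N=\mathcal Z'$ and $\mathcal Z_A(z)\propto\mathcal Z(z+\lambda)$. Uniform retention falls under (b). Every real $\lambda\ne0$ leaves the zeros at $\pm i\pi$ uncancelled, so $\tau=\pi$, whatever the retained fraction and the gap.

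## 8 Discussion and conclusion

The results suggest measuring the fluctuation of evicted mass alongside the key gap. It can be estimated from the attention rows that window-based selectors already compute.

**Limitations.** We analyse the output error of one head under Gaussian queries and report no experiments. The diameter stays bounded as the cache grows, which excludes increasingly sharp retrieval. The constants in Theorem 1 come from compactness and are not explicit, and the asymptotic rates need not be visible at current budgets. Pairwise separation is a different condition from the median evicted-to-retained gap measured by Anonymous (2026). We do not determine the rate when $\operatorname{sd}(s)$ tends to zero slowly.

**Conclusion.** Value edits can replace attention mass, but slowly. With separated keys and a share that fluctuates by a constant amount, error $\varepsilon$ for all bounded values requires $\exp(\Omega(\log^2(1/\varepsilon)))$ slots, and some caches achieve this order.

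## A Derivations

**Conventions.** Norms of functions are Gaussian $L^\lambda$ norms unless stated otherwise, and $t\sim\mathcal N(0,1)$. Translating all keys leaves $a_i$, $s$, $o$ and $o_u$ unchanged. So does rescaling $Z,Z_A,N,N_u$ by a common constant.

Let $F_l$ be the component of $F$ of Hermite degree $l$, and put $H_F(T)=\sum_lT^l\|F_l\|_2^2$. For $F=\sum_j\gamma_j\phi_{k_j}$,
$$\|F_l\|_2^2=\frac1{l!}\Big\|\sum_j\gamma_jk_j^{\otimes l}\Big\|^2,\qquad H_F(T)=\sum_{i,j}\gamma_i\gamma_je^{Tk_i\cdot k_j}.\tag{2}$$
In one variable, $\psi_l$ denotes the orthonormal Hermite polynomial and $\hat f_l=\mathbb Ef^{(l)}(t)/\sqrt{l!}$ its coefficient in $f$. We use four standard facts.

- **(F1)** $\log H_F$ is convex in $\log T$, by Hölder's inequality. Hypercontractivity gives $H_F(1/2)\le\|F\|_{3/2}^2$ (Nelson, 1973).
- **(F2)** If $\log f$ is $D$-Lipschitz, Gaussian concentration gives $\|f\|_\lambda\le e^{\lambda D^2/2}\mathbb Ef$ and $\mathbb Ef\cdot\mathbb Ef^{-1}\le e^{D^2}$. This applies to $a_i$ and $s$, and to $Z$ when the origin lies in the convex hull of the keys.
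- **(F3)** For $\lambda>0$, Mehler's formula gives $\sum_le^{-\lambda l}|\psi_l(x+iy)|^2\le(1-e^{-2\lambda})^{-1/2}e^{x^2/2+y^2/\lambda}$.
- **(F4)** Krein's theorem (Rosenblum and Rovnyak, 1994, Ch. 6): suppose an entire $Q\not\equiv0$ is a ratio of bounded holomorphic functions in each of the half-planes $\pm\operatorname{Re}z>0$. Then $Q$ has finite exponential type, equal to $\max_\pm\limsup_{x\to\infty}x^{-1}\log|Q(\pm x)|$.

### A.1 Auxiliary lemmas

For a finite measure $\alpha$ on $[-D,D]$, write $\hat\alpha(z)=\int e^{zx}d\alpha(x)$.

**Lemma 1 (A varying share has a pole).** *If $\alpha$ is a probability measure, $0\le\beta\le\alpha$, and $Q=\hat\beta/\hat\alpha$ is entire, then $Q$ is constant.*

Assume $\beta\ne0$. Multiplying numerator and denominator by $e^{\mp Dz}$ shows that (F4) applies. Since $0\le Q\le1$ on $\mathbb R$, the type is zero. Bernstein's inequality bounds $\sup_{\mathbb R}|Q'|$ by the type times $\sup_{\mathbb R}|Q|$, so $Q'=0$. □

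**Lemma 2 (The obstruction is stable).** *Let $f,g$ be entire, let $f/g$ have a pole at $z_0$, and let $\mathcal D$ be a closed disc centred at $z_0$. There is $\kappa>0$ such that $\max_{\mathcal D}|\Phi\tilde g-\tilde f|\ge\kappa$ for every entire $\Phi$ and all entire $\tilde f,\tilde g$ within $\kappa$ of $f,g$ on $\mathcal D$.*

Let $j$ be the order of the pole. Take a circle $\Gamma\subset\mathcal D$ about $z_0$ with no other zero of $g$ on or inside it. Then $\oint_\Gamma(z-z_0)^{j-1}(f/g)\,dz\ne0$. For nearby $\tilde f,\tilde g$, this integral and $\min_\Gamma|\tilde g|$ stay bounded away from zero. The corresponding integral of $\Phi$ vanishes, so $\max_\Gamma|\Phi-\tilde f/\tilde g|$ is bounded below. Multiply by $\tilde g$. □

**Lemma 3 (From a complex query to real queries).** *Fix $\Lambda,R,\tau,\kappa>0$. Let $F$ be entire with $|F(z)|\le Me^{\Lambda|z|}$. Suppose $|F(z_0)|\ge\kappa$, where $|z_0|\le R$ and $|\operatorname{Im}z_0|\le\tau$. Then, uniformly in $F$ and $z_0$ as $M\to\infty$,*
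$$\epsilon:=\mathbb E\big[|F(t)|^2e^{-2\Lambda|t|}\big]\ge\exp\Big(-(2\tau+o(1))\sqrt{2\log M/\log\log M}\Big).$$

Fix $a\in(0,1)$ and put $f(z)=F(az)$. Comparing Gaussian densities gives $H_f(1)\le C_a\epsilon$. Cauchy's estimate on circles of radius $l/\Lambda$ gives $|f^{(l)}(t)|\le M(e\Lambda)^le^{\Lambda|t|}$. Hence $H_f(T)\le CM^2e^{e^2\Lambda^2T}$ for every $T$. By (F3), the Hermite series of $f$ converges locally uniformly on $\mathbb C$, and so it represents $f$ there.

Take $T=\log M/\log\log M$. Then $H_f(T)\le T^p$ with $p=(2+o(1))\log M/\log\log M$. Put $\lambda=\tau/(a\sqrt p)$ and $\theta=\lambda/\log T=o(1)$. By (F1),
$$H_f(e^\lambda)\le(C_a\epsilon)^{1-\theta}e^{\lambda p}.$$
Cauchy–Schwarz and (F3) at $z_0/a$ give
$$\kappa^2\le C_a\lambda^{-1/2}e^{\tau^2/(a^2\lambda)}H_f(e^\lambda)\le(C_a\epsilon)^{1-\theta}e^{(2\tau/a+o(1))\sqrt p}.$$
Rearrange, and let $a\uparrow1$. □

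**Lemma 4 (Size of an edit).**

*(a) If $\Phi(z)=\sum_{j=1}^m\gamma_je^{x_jz}$ with $x_j\in[-D,D]$, then $|\Phi(z)|\le e^{Cm\log2m}e^{(D+1)|z|}\|\Phi\|_{L^2[0,1]}$, with $C=C(D)$.*

*(b) If $F=\sum_{j=1}^m\gamma_j\phi_{k_j}$ has $\sigma$-separated keys of norm at most $D$, then $\|\gamma\|_1\le e^{C\ell\log\ell}\|F\|_{3/2}$, where $\ell=\log8m$ and $C=C(D,\sigma)$.*

(a) We may assume the $x_j$ are distinct. By averaging, some $t_0\in[0,1/m]$ has $\sum_{l<m}|\Phi(t_0+l/m)|^2\le m\|\Phi\|_{L^2[0,1]}^2$. Let $\sum_{l<m}P_ly^l$ interpolate $y\mapsto y^{mz}$ at the points $y_j=e^{x_j/m}$. Then
$$\Phi(t_0+z)=\sum_{l<m}P_l\,\Phi(t_0+l/m).$$
Bounding the $l$-th derivative on $[e^{-D/m},e^{D/m}]$ shows that the divided difference of order $l$ has modulus at most $m^l(|z|+1)^le^{D(|z|+1)}/l!$. The $l$-th Newton polynomial has absolute coefficient sum at most $(1+e^D)^l$. Therefore
$$\sum_l|P_l|\le\big((1+e^D)m\big)^me^{(D+1)(|z|+1)},$$
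which proves (a).

(b) Take $T=1+2\sigma^{-2}\log2m$. The matrix $(e^{-T\|k_i-k_j\|^2/2})$ has unit diagonal and off-diagonal entries at most $1/(2m)$. By (2),
$$H_F(T)\ge\tfrac12\sum_j\gamma_j^2e^{T\|k_j\|^2}\ge\tfrac12\|\gamma\|_2^2,\qquad H_F(2T)\le m\|\gamma\|_2^2e^{2TD^2}.$$
Convexity gives
$$\log\frac{H_F(T)}{H_F(1/2)}\le\log_2(2T)\,\log\frac{H_F(2T)}{H_F(T)}\le C\ell\log\ell.$$
Conclude with hypercontractivity and $\|\gamma\|_1^2\le2mH_F(T)$. □

**Lemma 5 (Building a numerator).** *Let $h$ be real on $\mathbb R$ and holomorphic near the strip $|\operatorname{Im}z|\le\tau$, with $|h(z)|\le Be^{B|\operatorname{Re}z|}$ there. Take $2p+1$ equally spaced points $x_j\in[-B,B]$ with spacing at least $1/(Bp)$. There are coefficients such that*
$$\|\gamma\|_1\le C^p\sqrt{p!},\qquad\Big\|h-\sum_j\gamma_j\phi_{x_j}\Big\|_2^2\le e^{-(2\tau-o(1))\sqrt p},$$
*uniformly for fixed $B,\tau$. If $h$ is entire of exponential type, the two bounds improve to $C^p$ and $C^p/p!$, with $C$ also depending on $h$.*

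For $r<p$, Cauchy's estimate gives
$$(p-r)^r\sum_{l>p}\hat h_l^2\le\|h^{(r)}\|_2^2\le C(r!)^2\tau^{-2r}.$$
With $r=\lfloor\tau\sqrt p\rfloor$, Stirling's formula bounds $\sum_{l>p}\hat h_l^2$ by $e^{-(2\tau-o(1))\sqrt p}$.

Choose $\gamma$ so that $\sum_j\gamma_jx_j^l$ equals $\sqrt{l!}\,\hat h_l$ for $l\le p$ and zero for $p<l\le2p$. Number the nodes $0,\dots,2p$. The $j$-th Lagrange polynomial has absolute coefficient sum at most $((1+B)Bp)^{2p}/(j!(2p-j)!)$. Summing over $j$ gives
$$\|\gamma\|_1\le C^p\max_{l\le p}\sqrt{l!}\,|\hat h_l|.$$
The function $\sum_j\gamma_j\phi_{x_j}$ differs from $\sum_{l\le p}\hat h_l\psi_l$ only in degrees above $2p$. By (2), the squared norm of the difference is at most $\|\gamma\|_1^2C^p/(2p)!\le C^p/p!$.

For exponential type, the derivative estimate in Lemma 3 gives $\sqrt{l!}\,|\hat h_l|\le C^{l+1}$, and the improved bounds follow. □

**Lemma 6 (Sampling).** *Let $(k_i,W_i,u_i)_{i\le n}$ be i.i.d., with $\|k_i\|\le D$, $0\le W_i\le1$, $\mathbb EW>0$ and $\|u_i\|\le U$. Put*
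$$\hat o=\frac{\sum_iW_ie^{q\cdot k_i}u_i}{\sum_iW_ie^{q\cdot k_i}},\qquad o^\circ=\frac{\mathbb E[We^{q\cdot k}u]}{\mathbb E[We^{q\cdot k}]}.$$
*Let $\Omega$ be the event $n^{-1}\sum_iW_i\ge\mathbb EW/2$. Then $\mathbb E[1_\Omega\|\hat o-o^\circ\|_2^2]\le C(D,\mathbb EW)\,U^2/n$.*

This is the usual Monte Carlo bound. Write $\hat o-o^\circ=S/\hat Z$, where $\hat Z=n^{-1}\sum_iW_ie^{q\cdot k_i}$ and $S=n^{-1}\sum_iW_ie^{q\cdot k_i}(u_i-o^\circ)$. For each $q$ the summands of $S$ are independent and centred, so $\mathbb E\|S\|_4^4\le CU^4/n^2$. On $\Omega$, Jensen's inequality gives $\hat Z\ge\frac12\mathbb EW\,e^{q\cdot\bar k}$ for some $\|\bar k\|\le D$. Hence $\|1/\hat Z\|_4\le C$. Apply Hölder's inequality. □

### A.2 Lower bounds

**Theorem 1.** Translate so that $k_1=0$.

*Step 1: a direction in which the share varies.* We have $\nabla s=\sum_ia_i(e^{b_i}1_{i\in A}-s)k_i$, and each bracket lies in $[-1,1]$. The Gaussian Poincaré inequality and (F2) give
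$$\eta^2\le\mathbb E\|\nabla s\|^2\le\sum_i\|a_i\|_2\,\|k_i\cdot\nabla s\|_2\le e^{D^2}\max_i\|k_i\cdot\nabla s\|_2.$$
So, with $\eta_1=\eta^2e^{-D^2}/(2D)$, some unit vector $\omega$ satisfies
$$\|\partial_\omega s\|_2\ge2\eta_1.\tag{3}$$
The remaining steps use the hypothesis on $s$ only through (3).

Since $|\partial_\omega s|\le D$, the event $|\partial_\omega s|\ge\eta_1$ has probability at least $3\eta_1^2/D^2$. Write $q=q'+t\omega$ with $q'\perp\omega$, and choose $t_1$ with $\mathbb P(|t|>t_1)\le\eta_1^2/D^2$. Call $q'$ *active* if $|\partial_\omega s(q'+t\omega)|\ge\eta_1$ for some $|t|\le t_1$. Active points have probability at least $\delta_0=2\eta_1^2/D^2$.

*Step 2: a uniform obstruction on active lines.* Put $x_i=\omega\cdot k_i$ and
$$\alpha=\sum_ia_i(q')\delta_{x_i},\qquad\beta=\sum_{j\in A}e^{b_j}a_j(q')\delta_{x_j}.$$
Along the line through $q'$, division by $Z(q')$ turns $Z$ into $\hat\alpha$ and $Z_A$ into $\hat\beta$. For the values $v_i=(x_i/D)^r$, it turns $N$ into $D^{-r}\hat\alpha^{(r)}$.

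Let $\mathcal K$ be the set of pairs of measures on $[-D,D]$ such that $\alpha$ is a probability measure, $0\le\beta\le\alpha$, and $\max_{|t|\le t_1}|(\hat\beta/\hat\alpha)'(t)|\ge\eta_1$. Weak convergence implies locally uniform convergence of the transforms and their derivatives, so $\mathcal K$ is weakly compact.

For each pair in $\mathcal K$, Lemma 1 gives a pole $z_0$ of $\hat\beta/\hat\alpha$. If $r$ is the multiplicity of $z_0$ as a zero of $\hat\alpha$, then $\hat\alpha^{(r)}\hat\beta/\hat\alpha$ also has a pole there. Lemma 2 applies throughout a neighbourhood of the pair. A finite subcover yields $R,\kappa,r_0$, depending only on $D$ and $\eta_1$, such that every pair in $\mathcal K$ has some $r\le r_0$ with
$$\max_{|z|\le R}\big|\Phi\hat\alpha-D^{-r}\hat\alpha^{(r)}\hat\beta\big|\ge\kappa\quad\text{for all entire }\Phi.\tag{4}$$
One $r$ therefore satisfies (4) on a set $\mathcal G$ of points $q'$ with probability at least $\delta_0/r_0$. Fix this $r$ and the corresponding values.

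*Step 3: the error on one line.* Let $u$ be an optimal edit. Put
$$\Phi(z)=\frac{N_u(q'+z\omega)}{Z(q')},\qquad F=\Phi\hat\alpha-D^{-r}\hat\alpha^{(r)}\hat\beta.$$
By (1), $|F(t)|\le e^{2D|t|}|o_u-o|$ on the line. Suppose $q'\in\mathcal G$ and $|\Phi(z)|\le Me^{(D+1)|z|}$, where $M$ exceeds a large constant. Then $|F(z)|\le2Me^{(2D+1)|z|}$. By (4) and Lemma 3,
$$\mathbb E_t|o_u-o|^2\ge\exp\big(-C\sqrt{\log M/\log\log M}\big).\tag{5}$$

*Step 4: part (a).* Take $q'\in\mathcal G$. If the error on its line is at least 1, the required bound holds on that line. Otherwise $\mathbb E_t|o_u|^2\le4$. Since $\Phi=\hat\beta o_u$, this gives $\|\Phi\|_{L^2[0,1]}\le C$. Lemma 4(a) allows $\log M=Cm\log2m$ in (5). Integrating over $\mathcal G$ proves (a).

*Step 5: part (b).* The function $o_u$ is an orthogonal projection of $o$, so $\|o_u\|_2\le1$. Hölder's inequality and $Z_A\le Z$ give
$$\|N_u\|_{3/2}\le\|o_u\|_2\|Z\|_6\le C.\tag{6}$$
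Write $N_u=\sum_j\gamma_j\phi_{k_j}$. Lemma 4(b) gives $\|\gamma\|_1\le e^{C\ell\log\ell}$.

With $\bar k=\sum_i\mu_ik_i$, Jensen's inequality gives $Z(q')\ge e^{q'\cdot\bar k-D^2/2}$. The absolute coefficient sum of $\Phi$ is $\sum_j|\gamma_j|\phi_{k_j}(q')/Z(q')$, so its mean is at most $e^{D^2}\|\gamma\|_1$. By Markov's inequality, $\log M=C\ell\log\ell$ is admissible on a subset of $\mathcal G$ of probability at least $\delta_0/(2r_0)$. For this $M$ we have $\log M/\log\log M\le C\log2m$. Integrating (5) proves (b). □

**Corollary 1.** For $L>0$ we have $1-a_1(q+L\omega)\le e^{-L\delta}/a_1(q)$. By (F2), its mean is at most $\delta/2$ for a suitable $L=L(D,\delta)$. Hence $\mathbb Es(q+L\omega)$ is within $\delta/2$ of 0 or 1. Using $\mathbb Ef(q+\lambda\omega)=\mathbb E[f\phi_{\lambda\omega}]$,
$$\frac\delta2\le|\mathbb Es(q+L\omega)-\mathbb Es(q)|\le\int_0^L\mathbb E\big[|\partial_\omega s|\,\phi_{\lambda\omega}\big]d\lambda\le Le^{L^2/2}\|\partial_\omega s\|_2.$$
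Thus (3) holds with the same $\omega$ and the same $\eta_1(D,\delta)$ for every admissible retained set. Take $v_i=r_0^{-1/2}\big((x_i/D)^r\big)_{r=1}^{r_0}$. The oracle error adds over coordinates, and Steps 1–5, from (3) onwards, bound one coordinate below.

For class B, sample $m'$ tokens with probabilities proportional to $w_i$. Choose biases that make $w_je^{b_j}$ proportional to the number of times token $j$ was drawn, and apply Lemma 6 with $W=1$. □

### A.3 Upper bounds

**Theorem 2(a).** Retain the $m=2p+1$ keys $x_j=j/(2p)$, $|j|\le p$, and evict $m$ tokens with key 1. Put
$$z_A(t)=\frac1{2p+1}\sum_je^{tx_j}\ge1,\qquad s_0=\frac{z_A}{z_A+e^t}.$$
The share is $s_0$. It is at least $1/2$ for $t\le0$. Since $z_A\le\cosh(t/2)$, it is at most $0.3$ for $t\ge1$. Hence $\operatorname{Var}s_0\ge0.04\,\mathbb P(t\le0)\,\mathbb P(t\ge1)>0.055^2$.

For $|y|\le1$, the real part of the denominator of $s_0$ at $t+iy$ is at least $\cos1$ times its value at $t$. So $|s_0|\le2$ on this strip. Lemma 5 therefore applies, with $\tau=1$ and $B=2$, to each $h_x(z)=s_0(z)e^{xz}$ with $|x|\le1$.

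The required numerator is $oz_A=m^{-1}\sum_iv_ih_{x_i}$, summed over all $2m$ tokens. Replace each $h_{x_i}$ by its approximation from Lemma 5 and divide by $z_A\ge1$. The squared error is at most $e^{-c\sqrt p}$ for large $p$. □

**Theorem 2(b).** *The keys.* Let $d'=40p$. Choose uniformly random nested linear codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^{d'}$ of dimensions $20p$ and $20p+\lceil\log_2(4p+2)\rceil$. At most $2^{0.47d'}$ words have weight at most $4p$. Each nonzero word lies in $\mathcal C_1$ or $\mathcal C_0^\perp$ with probability $O(p2^{-d'/2})$. For large $p$ we may therefore assume that neither of these codes has a nonzero word of weight at most $4p$.

Identify words with vectors $\xi\in\{\pm2\sigma/\sqrt{d'}\}^{d'}$. Distinct words of $\mathcal C_1$ are then more than $\sigma$ apart. Take $4p+2$ cosets of $\mathcal C_0$ in $\mathcal C_1$. Assign $2p+1$ of them, written $Y_j$, the levels $x_j$, and retain them. Assign the others level 1 and evict them. A coset $X$ at level $x_X$ contributes the keys $(x_X,\xi)$, $\xi\in X$. Thus $m=(2p+1)2^{20p}$, and the diameter is at most $2+4\sigma$.

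*Moving values between cosets.* Write $q=(t,q')$ and $G_X[f]=|X|^{-1}\sum_{\xi\in X}f(\xi)\phi_\xi(q')$. The condition on $\mathcal C_0^\perp$ makes the parity characters $\chi_S$, $|S|\le2p$, orthonormal on every coset. For $f$ on $X$ with $\|f\|\le1$ pointwise, put
$$f^\flat=\sum_{|S|\le2p}\langle f,\chi_S\rangle_X\,\chi_S.$$
On any coset $Y$, the function $f^\flat$ has mean square at most 1. Its averages against monomials of degree at most $2p$ equal those of $f$ on $X$. By (2),
$$\|G_Y[f^\flat]-G_X[f]\|_2\le\zeta:=C^p/\sqrt{(2p)!}.\tag{7}$$
In particular, $\|G_Y[1]-G_X[1]\|_2\le\zeta$.

*The edit.* Scale so that $N=(2p+1)^{-1}\sum_Xe^{tx_X}G_X[v]$, and likewise for $Z$ and $Z_A$. Each coset has mean zero, so Jensen's inequality gives $Z\ge Z_A\ge e^{-2\sigma^2}$. Replacing every $G_X[1]$ by $G_{Y_0}[1]$ makes $Z_A-s_0Z$ vanish, so $\|Z_A-s_0Z\|_2\le C\zeta$. It follows that $\operatorname{sd}(s)\ge1/20$ for large $p$.

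Let $\gamma_{X,j}$ be the coefficients from part (a) for $h_{x_X}$, and set
$$N_u=\frac1{2p+1}\sum_X\sum_j\gamma_{X,j}\,\phi_{x_j}(t)\,G_{Y_j}\big[(v|_X)^\flat\big].$$
This is a combination of retained exponentials, so it is a value edit. Lemma 5 and (7) give
$$\|N_u-s_0N\|_2\le Ce^{-c\sqrt p}+C^p\sqrt{p!/(2p)!}.$$
Finally,
$$o_u-o=\frac{(N_u-s_0N)+o\,(s_0Z-Z_A)}{Z_A}.$$
The squared error is at most $e^{-c\sqrt p}$ for large $p$, and $p=\Theta(\log m)$. □

**Theorem 3.** Write $\eta=\mathrm{CV}(s)$. Since $\mathcal E^\star\le1$, we may assume that $\eta$ is below any fixed constant. Translate so that $\sum_{j\in A}w_je^{b_j}k_j=0$. Put $g=s/\mathbb Es$, $Z'=gZ=\sum_{j\in A}\nu_j\phi_{k_j}$ and $\Delta=Z-Z'$. Hölder's inequality and (F2) give
$$\|\Delta\|_2^2=\mathbb E[(g-1)^2Z^2]\le\eta^{2(1-\theta)}\big(\mathbb E[(g-1)^2Z^{2/\theta}]\big)^\theta\le C\eta^{2(1-\theta)}.$$
Hence $\sum_j\nu_j=\mathbb EZ'\in[\frac12,\frac32]$. By Jensen's inequality, $Z'(q)\ge Z'(0)\ge\frac12e^{-D^2/2}$.

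Consider the operator $\sum_i\mu_i\phi_{k_i}\otimes\phi_{k_i}-\sum_j\nu_j\phi_{k_j}\otimes\phi_{k_j}$ on $L^2$. By (2), its Hilbert–Schmidt norm is $H_\Delta(2)^{1/2}$. By (F1),
$$H_\Delta(2)\le H_\Delta(1)^{1-\theta}H_\Delta(2^{1/\theta})^\theta\le C\eta^{2(1-\theta)^2}.$$
Let $\Pi$ be the projection onto the span of the retained $\phi_{k_j}$. Every unit $f$ orthogonal to this span satisfies $\sum_i\mu_i\langle f,\phi_{k_i}\rangle^2\le H_\Delta(2)^{1/2}$. Applying Cauchy–Schwarz in each value coordinate gives
$$\|N-\Pi N\|_2^2\le H_\Delta(2)^{1/2}\sum_i\mu_i\|v_i\|^2\le C\eta^{(1-\theta)^2}.$$
Choose $u$ with $o_u=\Pi N/Z'$. Then $o_u-o=(\Pi N-N+o\Delta)/Z'$, so $\mathcal E^\star\le C\eta^{(1-\theta)^2}$. Since $\theta$ is arbitrary, the bound follows.

For optimality, take equally weighted keys $-\epsilon,0,\epsilon$ with values $-1,0,1$, and retain the middle token. Then $s=(1+2\cosh\epsilon t)^{-1}$, so $\mathrm{CV}(s)=\Theta(\epsilon^2)$. A single slot has constant output, so $\mathcal E(v)=\operatorname{Var}o\sim4\epsilon^2/9$. □

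### A.4 Random caches

**Theorem 4.** Translating $x$ multiplies $h$ by an exponential, so we may assume $\mathbb E[Ix]=0$. Then $\mathcal Z_A\ge\mathbb P(I=1)$ on $\mathbb R$. Let $|x|\le B$. The function $\mathcal Z$ has positive real part when $|\operatorname{Im}z|<\pi/(2B)$, so $\tau>0$.

Write $q=(t,q')$. The noise is independent of $(x,v,I)$, so it cancels from the population ratios in Lemma 6. In particular,
$$\|o-\mathcal N/\mathcal Z\|_2^2=O_P(1/n).$$
Applying the same lemma with $W\propto I/\mathbb P(I=1\mid x,v)$ proves (c).

*Upper bound in (a).* Fix $0<\tau'<\tau$. The transform of each probability measure on $[-B,B]$ is zero-free on some circle about 0 with radius in $(\tau',\tau)$. By weak compactness, the circle can be chosen so that the modulus on it exceeds a uniform constant. Apply this to $z\mapsto\mathcal Z(t+z)/\mathcal Z(t)$ for each real $t$. The maximum principle gives $|h(t+z)|\le Ce^{B|t|}$ for $|z|\le\tau'$. So Lemma 5 applies to each coordinate of $h$.

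Divide the interval in the model's assumption into $2p+1$ equal cells. For each offset within a cell, apply Lemma 5 to the $2p+1$ points with that offset, and average the resulting approximations over the offset. The retained law dominates a multiple of Lebesgue measure on the interval. The average therefore has the form $P(t)=\mathbb E[Iu(x)e^{tx}]$, with
$$\sup\|u\|\le C^p\sqrt{p!},\qquad\|P-h\|_2^2\le e^{-(2\tau'-o(1))\sqrt p}.$$
Give retained token $j$ the value $u(x_j)$. Its population output is $P/\mathcal Z_A$, and the dense population output is $h/\mathcal Z_A$. Lemma 6 yields
$$\mathcal E(v)\le e^{-(2\tau'-o(1))\sqrt p}+O_P(C^pp!/n).$$
For $p=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$, we have $C^pp!/n\le n^{-\epsilon+o(1)}$. Let $\epsilon\downarrow0$ and $\tau'\uparrow\tau$.

*Part (b).* By (F4), each coordinate of $h$ has exponential type. The same construction, with the improved bounds of Lemma 5, gives $\mathcal E(v)\le C^p/p!+O_P(C^p/n)$. Take $p=\lceil2\log n/\log\log n\rceil$.

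*Lower bound in (a).* Restrict to a value coordinate in which $h$ has a pole $z_0$ with $|\operatorname{Im}z_0|<\tau+\epsilon$. Scale so that $Z=n^{-1}\sum_ie^{tx_i}\phi_{\xi_i}(q')$. As in (6), an optimal numerator $N_u=\sum_j\gamma_j\phi_{k_j}$ has $\|N_u\|_{3/2}\le C$.

By concentration on the sphere, with probability tending to one all pairwise cosines of the $\xi_i$ have modulus at most $n^{-\varepsilon_0/3}$. For the constant $l=\lceil6/\varepsilon_0\rceil$, the normalised Gram matrix of the $\xi_j^{\otimes l}$ then has off-diagonal entries of modulus at most $n^{-2}$. By (2) and (F1),
$$c\|\gamma\|_2^2\le\Big\|\sum_j\gamma_j\xi_j^{\otimes l}\Big\|^2\le\Big\|\sum_j\gamma_jk_j^{\otimes l}\Big\|^2\le2^ll!\,H_{N_u}(1/2)\le C.$$
So $\|\gamma\|_1\le C\sqrt n$.

Let $G(q')=\mathbb E_\xi\phi_\xi(q')\ge e^{-\sigma^2/4}$. Given $q'$, the functions $Z/G$, $Z_A/G$ and $N/G$ of a complex first coordinate have means $\mathcal Z$, $\mathcal Z_A$ and $\mathcal N$. Their mean squared deviations, taken over the cache and $q'$, are $O(1/n)$ on compact sets. Cauchy's formula turns this into locally uniform convergence in probability.

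Consequently, with probability tending to one over the cache, the following hold on a set of $q'$ of probability at least $1/2$:

- $Z(0,q')\le2G(q')$;
- $\sum_j|\gamma_j|\phi_{\xi_j}(q')\le4\|\gamma\|_1$, by Markov's inequality;
- $F=(N_uZ-NZ_A)/G^2$ has modulus at least $\kappa$ at some point within $\epsilon$ of $z_0$, by Lemma 2.

On these lines $|F(z)|\le C\sqrt n\,e^{2B|z|}$, and (1) gives $|F(t)|\le4e^{2B|t|}|o_u-o|$. Apply Lemma 3 with $M=C\sqrt n$ and integrate over $q'$:
$$\mathcal E(v)\ge\exp\Big(-(2\tau+4\epsilon+o(1))\sqrt{\log n/\log\log n}\Big).$$
Let $\epsilon\downarrow0$. □
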